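\documentclass[leqno]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A note on independent cuts: hardness within $n/2^{(\log n)^{1/2+\epsilon}}$ under deterministic quasi-polynomial reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This note sharpens the $n^{1-\epsilon}$ inapproximability of the maximum independent cut problem in [Cao and Yang, A note on anti-coordination and social interactions, arXiv:1201.0410]. We show that for every $\epsilon>0$, no deterministic quasi-polynomial time algorithm has approximation ratio $n/2^{(\log n)^{1/2+\epsilon}}$, unless NP has \emph{deterministic} quasi-polynomial time algorithms. The same holds for the maximum independent set problem. Under this assumption, the best published exponent was an unspecified constant below $1$, and the exponent $3/4+\epsilon$ needed a randomized reduction. We avoid randomness through a disperser built from folded Reed--Solomon codes. Under the same assumption, the exponent $1/2$ is best possible.
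\end{abstract}

\section{Introduction}
In the anti-coordination game of Bramoull\'e (2007), the players are the nodes of a graph. Each takes action $A$ or $B$ and prefers to differ from her neighbors. Let $\pi_A>0$ be the gain from answering $B$ with $A$ rather than $B$, and let $\pi_B>0$ be the gain from answering $A$ with $B$ rather than $A$. The pure Nash equilibria are the local minima of the frustration
\[\pi_An_{BB}+\pi_Bn_{AA},\]
where $n_{AA}$ and $n_{BB}$ count the edges within the two groups. When $\pi_A\gg\pi_B$, the equilibria are the profiles whose $B$ players form a maximal independent set. Finding the least frustrated one is the following problem, named by Cao and Yang (2012).

\noindent\hrulefill
\begin{center}The maximum independent cut problem\end{center}

{\bf Input.} A graph $G=(V,E)$ with $n$ nodes.

{\bf Output.} A set $C\subseteq V$ that is independent and maximal under inclusion.

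{\bf Objective.} To make the number of edges leaving $C$ as large as possible.

\noindent\hrulefill\medskip

Cao and Yang prove that this problem is NP-hard, as Bramoull\'e conjectured. They derive inapproximability within $n^{1-\epsilon}$, unless P=NP, from the corresponding theorem for independent sets (H{\aa}stad, 1999; Zuckerman, 2007).

Polynomial time reductions are unlikely to give more. Splitting $V$ into groups of size $k$ and searching each group achieves ratio $\lceil n/k\rceil$ in time $2^kn^{O(1)}$. So NP-hardness of a ratio $n^{1-o(1)}$ would put NP in time $2^{n^{o(1)}}$. We therefore use the stronger assumption $\mathrm{NP}\not\subseteq\mathrm{QP}$, where QP is deterministic time $2^{(\log n)^{O(1)}}$. All logarithms are to base two.

The question is then for which exponents $c$ the ratio $n/2^{(\log n)^c}$ is hard. For independent sets, Khot (2001) proves hardness for some $c<1$, and Khot and Ponnuswami (2006) for every $c>3/4$. Both reductions are randomized, so they must assume that NP has no \emph{randomized} quasi-polynomial time algorithms. Zuckerman (2007) derandomizes the first and obtains an unspecified $c<1$ under $\mathrm{NP}\not\subseteq\mathrm{QP}$. In the other direction, Lovett (2026) achieves ratio $n/2^{\Omega((\log n)^{1/3})}$ in deterministic quasi-polynomial time.

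In the next section we prove hardness for every $c>1/2$ by a deterministic reduction. We also refine Lovett's analysis to show that this range of $c$ cannot be extended below $1/2$.

\section{The results}
\begin{theorem}\label{main}
Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, neither the maximum independent cut problem nor the maximum independent set problem has a deterministic quasi-polynomial time algorithm with approximation ratio $n/2^{(\log n)^{1/2+\epsilon}}$.
\end{theorem}

This follows from a more general gap theorem. We write $\alpha(G)$ for the largest size of an independent set of $G$.

\begin{theorem}\label{gap}
Fix $0<a<1$ and $\epsilon>0$. A deterministic quasi-polynomial time algorithm maps each sufficiently long 3SAT formula $\varphi$ to a graph $G$ with $N\ge|\varphi|$ nodes such that:

(a) if $\varphi$ is satisfiable, then $\alpha(G)\ge N/2^{(\log N)^{a+\epsilon}}$;

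(b) if $\varphi$ is unsatisfiable, then $\alpha(G)\le2^{(\log N)^{1-a+\epsilon}}$.
\end{theorem}

\begin{proof}[of Theorem \ref{main}]
Apply Theorem \ref{gap} with $a=1/2$ and with $\epsilon/2$ in place of $\epsilon$. Form $G'$ by adding $N$ nodes, each adjacent to all other nodes. This is the construction of Cao and Yang with $N$ new nodes instead of $N^2$; the smaller number is needed to preserve the ratio. Then $\alpha(G')=\alpha(G)$, and all degrees in $G'$ lie between $N$ and $2N$. The value of an independent cut is the sum of the degrees in $C$, so the optimum lies between $N\alpha(G)$ and $2N\alpha(G)$.

For either problem, the optima in cases (a) and (b) thus differ by a factor of at least $N/2^{1+2(\log N)^{(1+\epsilon)/2}}$. For large $N$ and $n\in\{N,2N\}$, this exceeds $n/2^{(\log n)^{1/2+\epsilon}}$. An algorithm with the latter ratio would decide 3SAT in quasi-polynomial time.\qed
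\end{proof}

To prove Theorem \ref{gap}, we construct a test that has few accepting answers and very small error, and we repeat it on many random strings. A randomized reduction samples the sequences of strings to be used. We generate them by the following disperser.

\begin{theorem}\label{disp}
Fix $0<\tau\le1$. For all sufficiently large $M$ and all integers $1\le g\le r\le M$, there are $T\le M^{1+\tau}/g$ maps $\Gamma_1,\dots,\Gamma_T:\{0,1\}^M\to\{0,1\}^r$, computable deterministically in time $M^{O(1)}$, with the following property. If $S\subseteq\{0,1\}^r$ and $|S|<2^{r-g}$, then at most $M^{4r}$ strings $u$ satisfy $\Gamma_i(u)\in S$ for all $i$.
\end{theorem}

We use the disperser theorem of Zuckerman (2007, Theorem 1.9).

\begin{quote}
For every constant $\delta>0$ there are $c_1,c_2>0$ such that the following holds for all large $b$ and $1\le g\le c_1b$. There are at most $c_2b/g$ polynomial time computable maps $\psi_j:\{0,1\}^b\to\{0,1\}^{b'}$, with $b'\ge c_1b$, such that $|\bigcup_j\psi_j(X)|\ge2^{b'-g}$ whenever $|X|\ge2^{\delta b}$.
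\end{quote}

Applied directly, his construction would need $\delta\approx r/M$, and the number of maps would grow by a fixed power of $M/r$. We first pass to a situation where a constant $\delta$ suffices, using the folded Reed--Solomon code of Guruswami and Rudra (2008). The interpolation and root counting below are their list recovery argument, which builds on Parvaresh and Vardy (2005). Guruswami, Umans and Vadhan (2009) use such codes to condense randomness, but with more than $M$ maps. We need far fewer than $M$.

\begin{proof}[of Theorem \ref{disp}]
Let $\Lambda=\lceil M^{\tau/2}\rceil$ and $T_0=\lceil\Lambda M/r\rceil$. Find a prime $q$ with $M^3<q<2M^3$ and a generator $\omega$ of $\F_q^*$. Note that $2rT_0<q$ and $\Lambda r<q$. Regard $u\in\{0,1\}^M$ as the coefficients of a polynomial $f_u\in\F_q[Y]$ of degree less than $M$. The \emph{blocks} of $u$ are
\[\big(f_u(\omega^{2ri+j})\big)_{0\le j<2r}\in\F_q^{2r},\qquad 0\le i<T_0.\]
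Write each block with $b=2r\lceil\log q\rceil$ bits, and take Zuckerman's maps for $\delta=\tau/20$. For large $M$ we have $g\le r\le c_1b$. Each of our maps selects one block, applies one $\psi_j$, and keeps the first $r$ bits. Hence $T\le T_0c_2b/g=O(\Lambda M\log M/g)$, which is at most $M^{1+\tau}/g$.

Given $S$, let $X\subseteq\F_q^{2r}$ consist of the vectors that every truncated $\psi_j$ sends into $S$. Then $|X|<2^{\delta b}\le(\Lambda/8)^r$. We must count the strings $u$ whose blocks all lie in $X$.

Let $W\subseteq\F_q^r$ be the set of windows $(x_j,\dots,x_{j+r-1})$ with $x\in X$ and $0\le j<r$. Then $|W|\le r|X|\le(\Lambda/4)^r$. For a polynomial in $r$ variables, vanishing with multiplicity $r$ at a point amounts to $\binom{2r-1}{r}\le4^r$ homogeneous linear conditions. There are $\binom{\Lambda r+r}{r}>\Lambda^r$ monomials of total degree at most $\Lambda r$. So some nonzero polynomial $P$ over $\F_q$, of total degree at most $\Lambda r$, vanishes with multiplicity at least $r$ at every point of $W$.

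Suppose all blocks of $u$ lie in $X$. The polynomial
\[P\big(f_u(Y),f_u(\omega Y),\dots,f_u(\omega^{r-1}Y)\big)\]
has degree less than $\Lambda rM$. It has a zero of order at least $r$ at each of the $rT_0$ distinct points $\omega^{2ri+j}$ with $0\le i<T_0$ and $0\le j<r$. Since $r^2T_0\ge\Lambda rM$, it is identically zero.

Choose $\vartheta$ in an extension of $\F_q$ with $\vartheta^{q-1}=\omega$. Then $\vartheta^{q^j}=\omega^j\vartheta$ for all $j$. So $\vartheta$ has degree $q-1$ over $\F_q$, and $f_u(\vartheta)$ determines $u$. Also $f_u(\omega^j\vartheta)=f_u(\vartheta)^{q^j}$, so $f_u(\vartheta)$ is a root of
\[P\big(Z,Z^q,\dots,Z^{q^{r-1}}\big).\]
All exponents in $P$ are less than $q$, so this polynomial is nonzero and has degree less than $q^r\le M^{4r}$. This bounds the number of such $u$.\qed
\end{proof}

We turn to the test. As in Khot (2001) and Khot and Ponnuswami (2006), the starting point is a nearly satisfiable system of linear equations.

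\noindent\hrulefill
\begin{center}The 3LIN problem\end{center}

{\bf Input.} A list of equations over $\F_2$, each with at most three variables.

{\bf Output.} An assignment $\sigma$ of values in $\F_2$ to the variables.

{\bf Objective.} To make the fraction of violated equations as small as possible.

\noindent\hrulefill\medskip

H{\aa}stad (2001) gives, for every constant $\eta>0$, a deterministic polynomial time reduction from 3SAT to 3LIN. The optimum is at most $\eta$ for satisfiable formulas and at least $1/2-\eta$ for unsatisfiable ones. We widen this gap by tensoring, as Khot and Ponnuswami do. From now on $L$ is the least power of two with $L\ge\log|\varphi|$, and $L$ is large compared with all constants.

\begin{lemma}\label{lin}
For every constant $C\ge2$, one can construct from $\varphi$, in deterministic quasi-polynomial time, a 3LIN instance $\Phi$ whose number of equations is a power of two and at most $2^{L^2}$. Its optimum is at most $L^{-C}$ if $\varphi$ is satisfiable, and at least $\gamma=L^{-4}/2$ otherwise.
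\end{lemma}

\begin{proof}
Take H{\aa}stad's instance with $\eta=2^{-C}$. Write each equation $e$ as $\lambda_e(x)=0$, where $\lambda_e$ is a linear form with at most four terms and a new coordinate $x_0$ is fixed to $1$. Let $j=\log L$. The new variables are the entries of a tensor $X$ of order $j$, with $X_{0,\dots,0}$ fixed to $1$. For each tuple $(e_1,\dots,e_j)$ impose $(\lambda_{e_1}\otimes\dots\otimes\lambda_{e_j})(X)=0$.

If $\varphi$ is satisfiable, the $j$-th tensor power of an optimal assignment violates a fraction at most $\eta^j=L^{-C}$. If not, the assignment $(X_{i,0,\dots,0})_i$ violates at least a quarter of the equations $e_1$. For each of these, applying $\lambda_{e_1}$ to the first index of $X$ gives a tensor of order $j-1$ with entry $1$ at $(0,\dots,0)$. By induction, $X$ violates a fraction at least $4^{-j}$.

Pad each new equation with zero terms to the form $y_1+\dots+y_k=\beta$, where $k=4^j$. Using fresh variables, replace it by the $k$ equations $s_1=y_1$, $s_i=s_{i-1}+y_i$ for $1<i<k$, and $s_{k-1}+y_k=\beta$. These can all be satisfied exactly when the long equation holds. So the optimum is at most $L^{-C}$ in the first case and at least $16^{-j}=L^{-4}$ in the second. There are $2^{O(L\log L)}$ equations. Adding equations $0=0$ up to the next power of two loses at most a factor of two.\qed
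\end{proof}

Let $R$ be the polynomial ring over $\F_2$ in the variables of $\Phi$, and let $\Omega\subset R$ consist of these variables and $0$. Write each equation $e$ as $x+x'+x''=\beta$ with $x,x',x''\in\Omega$. Define $v_e:\F_2^2\to\Omega$ and $\kappa_e:\F_2^2\to\F_2$ by
\[v_e(00)=0,\quad v_e(10)=x,\quad v_e(01)=x',\quad v_e(11)=x'',\qquad\kappa_e(p)=\beta p_1p_2.\]
For $P\in R$, let $\sigma(P)$ be its value under $\sigma$. If $\sigma$ satisfies $e$, then
\begin{equation}\label{honest}
\sigma(v_e(p))+\kappa_e(p)=p_1\sigma(x)+p_2\sigma(x').
\end{equation}
Let $\mu$ be the distribution of $v_e(p)$ for uniform $e$ and $p$, so that $\mu(0)\ge1/4$. For tuples $e=(e_i)$ and $p=(p_i)\in(\F_2^2)^m$, put $v_e(p)=(v_{e_i}(p_i))_i$. Finally, let $\rho=1-\gamma/20$.

The next lemma rests on the multiplicativity of $4\to4$ operator norms. Bhaskara and Vijayaraghavan (2011) also use this property to amplify hardness.

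\begin{lemma}\label{four}
Suppose $\varphi$ is unsatisfiable. For all $f:\Omega^m\to\mathbb R$ and $s\in\{0,1\}^m$,
\[\E_e\sum_{\zeta\in(\F_2^2)^m}\Big(\E_p\,f(v_e(p))\,(-1)^{\zeta\cdot p+\sum_is_i\kappa_{e_i}(p_i)}\Big)^4\le\Big(\prod_i\rho^{s_i}\Big)\,\E_{v\sim\mu^m}f(v)^4,\]
where $e$ is a tuple of $m$ independent uniform equations.
\end{lemma}

\begin{proof}
The inner expectation applies one linear operator to each coordinate of $f$. Applying the case $m=1$ to one coordinate at a time, with the others fixed, gives the general case. So let $m=1$.

For the equation $x+x'+x''=\beta$, put
\[(u_0,u_1,u_2,u_3)=\big(f(0),f(x),f(x'),(-1)^{s\beta}f(x'')\big).\]
Let $X=\sum_ju_j^4$, $Y=\sum_{j<k}u_j^2u_k^2$, $\Pi=u_0u_1u_2u_3$, and $W=\sum_{j<k}(u_j^2-u_k^2)^2=3X-2Y$. Then $\E_\mu f^4=\E_eX/4$. Expanding the fourth powers shows that the sum over $\zeta$ is $(X+6Y+24\Pi)/64$. We have
\begin{equation}\label{deficit}
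\frac X4-\frac{X+6Y+24\Pi}{64}=\frac{3W+6(X-4\Pi)}{64}.
\end{equation}
Since $X\ge4|\Pi|$, this is nonnegative, which settles the case $s=0$.

For $s=1$, let $\sigma(x)=1$ exactly when $f(0)f(x)<0$. If $\sigma$ violates $e$, then $\Pi\le0$, and so $X-4\Pi\ge f(0)^4$. This happens with probability at least $\gamma$. Also $u_j^4\le2u_0^4+2(u_j^2-u_0^2)^2$, which gives $X\le7f(0)^4+2W$. The expectation of (\ref{deficit}) is therefore at least
\[\frac{3\E_eW+6\gamma f(0)^4}{64}\ge\frac{6\gamma}{7}\cdot\frac{\E_eX}{64}=\frac{3\gamma}{56}\,\E_\mu f^4\ge\frac{\gamma}{20}\,\E_\mu f^4,\]
as required.\qed
\end{proof}

A \emph{table} is a function $h:R\to\{1,-1\}$ with $h(P+1)=-h(P)$ for all $P$. An assignment $\sigma$ gives the table $h_\sigma(P)=(-1)^{\sigma(P)}$.

Let $V_d=\F_2^{2d-1}$. We define random maps $Q_d:V_d\to R$ recursively. First, $Q_1(z)$ is the constant polynomial $z$. Given $Q_d$, choose $t\in V_d$ and an equation $e$ uniformly and independently, and put
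\[Q_{d+1}(z,p)=Q_d\big(z+\kappa_e(p)t\big)+Q_d(t)\,v_e(p),\qquad z\in V_d,\ p\in\F_2^2.\]
If $\sigma$ satisfies all the chosen equations, then $\sigma\circ Q_d$ is linear. Indeed, if $\ell=\sigma\circ Q_d$ is linear, then (\ref{honest}) gives
\[\sigma(Q_{d+1}(z,p))=\ell(z)+\ell(t)\big(p_1\sigma(x)+p_2\sigma(x')\big).\]
For independent copies $Q_d^1,\dots,Q_d^m$ and $z\in V_d^m$, let $Q_{d,m}(z)=\sum_iQ_d^i(z_i)$.

For a real function $H$ on a space $Z=\F_2^k$, let $\widehat H(\xi)=\E_zH(z)(-1)^{\xi\cdot z}$ and $\Delta_yH(z)=H(z)H(z+y)$. For subspaces $B_1,\dots,B_d$, put
\[[H;B_1,\dots,B_d]=\E_{z\in Z}\,\E_{y_1\in B_1,\dots,y_d\in B_d}\,\Delta_{y_1}\cdots\Delta_{y_d}H(z).\]
We write $B^{(d)}$ for $d$ repetitions of $B$, so $[H;Z^{(d)}]$ is the $2^d$-th power of the Gowers $U^d$ norm. Fourier expansion gives
\begin{equation}\label{box}
[H;B]=\sum_{\xi\perp B}\widehat H(\xi)^2,\qquad[H;Z,Z]=\sum_\xi\widehat H(\xi)^4.
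\end{equation}
The operators $\Delta_y$ commute. By the first identity, $[H;B_1,\dots,B_d]$ is therefore nonnegative, and it does not decrease when any $B_j$ is replaced by a subspace of $B_j$. We call this \emph{monotonicity}.

The next proof bounds each Gowers norm by the preceding one, in the spirit of the degree lowering method of Peluse and Prendiville (2019).

\begin{lemma}\label{gowers}
Suppose $\varphi$ is unsatisfiable, and let $\theta=\gamma/160$. For every table $h$ and all $d\ge1$ and $m\ge0$, with the convention $0^0=1$,
\[\E\,\big[h\circ Q_{d,m};(V_d^m)^{(d)}\big]\le(1-\theta^{d-1})^m.\]
\end{lemma}

\begin{proof}
We use induction on $d$. For $m=0$ both sides equal $1$. For $d=1$ and $m\ge1$, the left side is the squared mean of $h(z_1+\dots+z_m)$, which is zero.

To pass from $d$ to $d+1$, let $B=V_d^m$, viewed as a subspace of $Z=V_{d+1}^m=B\times(\F_2^2)^m$. Fix the maps $Q_d^i$ and the vectors $t_i$ of the last step, leaving the last equations $e=(e_i)$ random. For $v\in\Omega^m$, define a function on $B$ by
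\[G_v(z)=h\Big(\sum_iQ_d^i(z_i)+\sum_iQ_d^i(t_i)\,v_i\Big).\]
It does not depend on $e$. The function $H=h\circ Q_{d+1,m}$ is
\[H(z,p)=G_{v_e(p)}\big(z+(\kappa_{e_i}(p_i)t_i)_i\big).\]

For $y\in B^{d-1}$ let $\Delta_y=\Delta_{y_1}\cdots\Delta_{y_{d-1}}$, which is the identity if $d=1$. Monotonicity and (\ref{box}) give
\[[H;Z^{(d+1)}]\le[H;B^{(d-1)},Z,Z]=\E_y\sum_{\xi,\zeta}\widehat{\Delta_yH}(\xi,\zeta)^4.\]
Translation by an element of $B$ leaves $p$ unchanged, so
\[\widehat{\Delta_yH}(\xi,\zeta)=\E_p\,\widehat{\Delta_yG_{v_e(p)}}(\xi)\,(-1)^{\zeta\cdot p+\sum_i(\xi_i\cdot t_i)\kappa_{e_i}(p_i)}.\]
For each $y$ and $\xi$, apply Lemma \ref{four} with $f(v)=\widehat{\Delta_yG_v}(\xi)$ and $s_i=\xi_i\cdot t_i\in\{0,1\}$. Since $|f|\le1$ and $\rho\le1$, we obtain
\begin{equation}\label{step}
\E_e[H;Z^{(d+1)}]\le\E_{v\sim\mu^m}\,\E_y\sum_\xi\widehat{\Delta_yG_v}(\xi)^2\prod_{i:\,v_i=0}\rho^{\,\xi_i\cdot t_i}.
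\end{equation}

Now average over the $t_i$. If $v_i=0$, then $G_v$ does not depend on $t_i$. The corresponding factor in (\ref{step}) averages to $1$ if $\xi_i=0$, and to $(1+\rho)/2$ otherwise. Form a random set $J$ by including each $i$ with $v_i=0$ independently with probability $(1-\rho)/2$. Given $v$, the averaged product is exactly the probability that $\xi_i=0$ for all $i\in J$.

Let $B_J\subseteq B$ consist of the vectors supported on $J$. Averaging also over the $Q_d^i$, and using (\ref{box}) and monotonicity, we get
\[\E[H;Z^{(d+1)}]\le\E[G_v;B^{(d-1)},B_J]\le\E[G_v;B_J^{(d)}].\]
In the last expectation, condition on $v$ and $J$. For $i\notin J$, condition also on $Q_d^i$, on $t_i$, and on the coordinate $z_i$ of the base point. Since $v_i=0$ on $J$, the function $G_v$ becomes $h(P+\sum_{i\in J}Q_d^i(z_i))$ for a fixed $P\in R$. The function $h(P+\cdot)$ is a table, and the maps $Q_d^i$ with $i\in J$ are still independent copies of $Q_d$. By induction, the conditional expectation is at most $(1-\theta^{d-1})^{|J|}$.

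Each $i$ lies in $J$ independently with probability $\mu(0)(1-\rho)/2\ge\theta$. Hence $\E(1-\theta^{d-1})^{|J|}\le(1-\theta^d)^m$.\qed
\end{proof}

Fix an integer $D\ge5$, and set
\[K=L^D,\qquad m=K^{D+5},\qquad r=K^{D+7},\qquad g=K^{D-1}.\]
We apply a hypergraph linearity test in the manner of Samorodnitsky and Trevisan (2006). Choose $Q=Q_{D,m}$, and independent uniform points $z_{j,k}\in V_D^m$ for $1\le j\le D$ and $1\le k\le K$. This takes $O(m(L^2+K))$ random bits, so a string in $\{0,1\}^r$ suffices. An \emph{answer} is an array $b\in\F_2^{D\times K}$. It makes the $K^D$ \emph{claims}
\[h\big(Q(z_{1,k_1}+\dots+z_{D,k_D})\big)=(-1)^{b_{1,k_1}+\dots+b_{D,k_D}},\qquad1\le k_1,\dots,k_D\le K.\]
A table $h$ \emph{passes} if it satisfies all the claims of some answer.

\begin{lemma}\label{test}
If $\varphi$ is satisfiable, some table passes with probability at least $1-DmL^{-C}$. Otherwise every table passes with probability less than $2^{-g}$.
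\end{lemma}

\begin{proof}
In the first case, let $\sigma$ be optimal for $\Phi$. With probability at least $1-DmL^{-C}$, it satisfies all $(D-1)m$ chosen equations. Then $\sigma\circ Q$ is linear, and $h_\sigma$ passes with $b_{j,k}=\sigma(Q(z_{j,k}))$.

In the second case, fix $h$ and $b$, and let $H=h\circ Q$. The probability that all claims of $b$ hold is
\[2^{-K^D}\sum_{I\subseteq\{1,\dots,K\}^D}\pm\,\E\prod_{k\in I}H(z_{1,k_1}+\dots+z_{D,k_D}).\]
For nonempty $I$, pick $k^*\in I$. Fix $Q$ and all points except the $D$ points $z_{j,k_j^*}$. Every factor other than that of $k^*$ omits at least one of these $D$ points. One application of the Cauchy--Schwarz inequality for each $j$ removes those factors, and bounds the absolute value of the conditional expectation by $[H;(V_D^m)^{(D)}]^{1/2^D}$.

By Jensen's inequality and Lemma \ref{gowers}, the mean of this bound is at most $\exp(-\theta^{D-1}m/2^D)$. Since $\theta\ge L^{-5}$ and $m=L^{5D}K^D$, this is at most $2^{-K^D}$. Adding the term $I=\emptyset$ and summing over $b$, we find that $h$ passes with probability at most $2^{DK+1-K^D}<2^{-g}$.\qed
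\end{proof}

We now combine the test and the disperser in the graph construction of Feige et al. (1996).

\begin{proof}[of Theorem \ref{gap}]
Choose an integer $A\ge9/\epsilon$ so large that $D=\lceil(1-a)A\rceil$ satisfies $5\le D\le A-7$. Let $C=D(A+8)$, so that $L^{-C}=K^{-A-8}$. Apply Theorem \ref{disp} with $M=K^A$, $\tau=1/A$, and $r,g$ as above. It gives $T\le K^{A-D+2}$ maps.

The nodes of $G$ are the tuples $(u,w,b^1,\dots,b^T)$, where $u\in\{0,1\}^M$, $w\in\{0,1\}^r$, and each $b^i$ is an answer. For each $i$, such a node makes the claims of $b^i$ in the test with random string $\Gamma_i(u)\oplus w$. Two claims \emph{conflict} if they give different values to one polynomial, or the same value to $P$ and $P+1$. Two distinct nodes are adjacent if they have the same pair $(u,w)$, or if the union of their claims contains a conflict.

We have $\log N=M+r+TDK$, which lies between $K^A$ and $3K^A$. Each queried polynomial has degree less than $D$ and $O(m)$ terms. So $G$ can be built deterministically in quasi-polynomial time.

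(a) Suppose $\varphi$ is satisfiable, and take the table of Lemma \ref{test}. For uniform $(u,w)$, each string $\Gamma_i(u)\oplus w$ is uniform. The table therefore fails one of the $T$ tests with probability at most $TDmL^{-C}\le D/K\le1/2$. For each pair $(u,w)$ on which it passes them all, select one node whose claims it satisfies. The selected nodes are independent, so
\[\alpha(G)\ge N/2^{TDK+1}\ge N/2^{K^{A-D+4}}\ge N/2^{(\log N)^{a+\epsilon}}.\]

(b) Suppose $\varphi$ is unsatisfiable, and take an independent set with at least two nodes. No two of its claims conflict, so one table $h$ satisfies all of them. By Lemma \ref{test}, the set $S$ of random strings on which $h$ passes has $|S|<2^{r-g}$. The nodes of the independent set have distinct pairs $(u,w)$, and each pair satisfies $\Gamma_i(u)\in S\oplus w$ for all $i$. For each $w$, Theorem \ref{disp} allows at most $M^{4r}$ strings $u$. Hence
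\[\alpha(G)\le2^rM^{4r}\le2^{K^{D+8}}\le2^{(\log N)^{1-a+\epsilon}},\]
which completes the proof.\qed
\end{proof}

It remains to show that the exponent in Theorem \ref{main} is the right one. The algorithm below and its odd moment argument are due to Lovett (2026). The only change is that we let the gain of a conditioning step vary, and charge the loss of nodes against it.

\begin{theorem}\label{alg}
For large $n$, both problems in Theorem \ref{main} can be approximated within $n/2^{\sqrt{\log n}/5}$ in deterministic time $n^{O(\sqrt{\log n})}$.
\end{theorem}

\begin{proof}
Let $t=\lfloor\sqrt{\log n}/4\rfloor$, and suppose first that $\alpha(G)\ge2^{-t}n$. We use the following properties of the Lasserre relaxation (Lovett, 2026, Section 2.3). In time $n^{O(t)}$ one can compute numbers $\nu(S)$, for node sets with $|S|\le2t+7$, such that $\nu(\emptyset)=1$ and $\sum_u\nu(\{u\})\ge2^{-t-1}n$. If $|S|\le2t+5$ and $\nu(S)>0$, the ratios $\nu_S(u)=\nu(S\cup\{u\})/\nu(S)$ lie in $[0,1]$. On the nodes where these ratios are positive, the matrix
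\[W(u,v)=\nu_{S\cup\{v\}}(u)/\nu_S(u)-1\]
is positive semidefinite, and it equals $-1$ on edges.

We maintain sets $S,U$ and a number $\lambda$ with $\nu_S(u)\ge\lambda$ for all $u\in U$. Start with $S=\emptyset$, $\lambda=2^{-t-2}$ and $U=\{u:\nu_\emptyset(u)\ge\lambda\}$, so that $|U|\ge2^{-t-2}n$. Let $k\in\{t+1,t+2\}$ be odd.

Suppose more than a $2^{-t}$ fraction of the pairs in $U^2$ are adjacent. By the Schur product theorem, $\E_{u,v\in U}W(u,v)^k\ge0$. The entries with $W\ge1/2$ must then contribute at least $2^{-t}-2^{-k}\ge2^{-k}$ to this mean. So for some $j\ge1$, the entries with $(3/2)^j\le1+W<(3/2)^{j+1}$ contribute at least $2^{-k-j}$. Each such entry is less than $4^j$, so they form at least a $2^{-4jk}$ fraction of $U^2$. Hence we can find $v\in U$ such that
\[U'=\{u\in U:1+W(u,v)\ge(3/2)^j\}\]
has at least $2^{-4jk}|U|$ elements. Replace $(S,U,\lambda)$ by $(S\cup\{v\},U',(3/2)^j\lambda)$ and repeat.

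Since $U$ stays nonempty, $\lambda$ never exceeds $1$. The numbers $j$ therefore sum to at most $2(t+2)$. At the end, at most a $2^{-t}$ fraction of the pairs in $U^2$ are adjacent, and $|U|\ge2^{-(t+2)-8(t+2)^2}n\ge2^t$. The minimum degree greedy algorithm attains Tur\'an's bound, so it finds an independent set of size at least $1/(|U|^{-1}+2^{-t})\ge2^{t-1}$.

If the procedure fails, then $\alpha(G)<2^{-t}n$, and we return one node. In both cases the ratio for independent sets is at most $n/2^{t-1}$.

For independent cuts, divide the non-isolated nodes into at most $\lceil\log n\rceil$ classes, within each of which the degrees differ by a factor of at most two. Run the algorithm on each class, padded to $n$ nodes with nodes adjacent to everything, and return a node of the class if only one node is found. Extend the set of largest degree sum to a maximal independent set of $G$. The ratio is at most $2\lceil\log n\rceil\,n/2^{t-1}\le n/2^{\sqrt{\log n}/5}$.\qed
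\end{proof}

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$. For the maximum independent cut problem, the ratio $n/2^{(\log n)^c}$ is achievable for large $n$ in deterministic quasi-polynomial time if $c<1/2$, and is not if $c>1/2$.
\end{corollary}

\section{Concluding remarks}
Assuming $\mathrm{NP}\not\subseteq\mathrm{QP}$, the exponent $1/2$ is the threshold for deterministic quasi-polynomial time approximation of the maximum independent cut problem. No assumption about randomized algorithms is needed. The graphs we construct are dense, so our results do not affect the bound of Cao and Yang for degree four.

We leave two questions. (i) Can the ratio of Theorem \ref{alg} be reached in deterministic polynomial time? (ii) Can a deterministic reduction establish hardness within $n/2^{O(\sqrt{\log n})}$?

\end{document}
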